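# Sharp Limits on Split Imbalance for Recovering Local Signed Interactions from Random Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision paths of a Random Forest (RF) can reveal which feature interactions drive an individual prediction. LocalLSSFind recovers these interactions consistently under the Locally Spiky Sparse (LSS) model, provided that every split leaves a fixed share of the node on each side. Ordinary CART has no such constraint. We prove that the guarantee needs one, and we determine how much balance is required.

Suppose that each child must receive a fraction $\alpha_n\to0$ of the observations. We show that $\alpha_n=(\log(np)/n)^{o(1)}$ is sufficient, and that it is necessary when $\log p\ge n^{1/3}\log n$. The counterexample is a fixed LSS model on which the method fails even with data-dependent tuning. For ordinary CART, it applies as soon as $p$ grows superpolynomially. In fixed dimension, we compute the limiting scores and find that a true interaction scores below its own strongest feature. Finally, a small change in how paths are followed restores consistency without any balance constraint.

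## 1 Introduction

In applications such as genomics and personalized medicine, one wants to know which combinations of large and small feature values explain a particular prediction. Vuk, Ihlo and Behr [1] proposed LocalLSSFind for this purpose. It first finds signed feature sets that occur frequently on random paths of an RF, using the LSSFind procedure of Behr, Wang, Li and Yu [2]. It then keeps those that also occur on the paths of the test point. Both consistency proofs assume that all splits are balanced.

In this paper, we ask how far that assumption can be weakened. The difficulty comes from the way the random paths are drawn: they enter either child with probability one half, whatever its size. When no useful feature is a candidate, CART tends to cut off a small part of the node. Half of the random paths enter this part, where the remaining signal may be undetectable. The loss affects weak and strong features differently, so adjusting the prevalence threshold need not compensate for it.

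We turn this observation into a lower bound (Theorem 1) and prove a matching consistency result (Theorem 2). We also obtain exact limits for a single interaction in fixed dimension (Theorem 3).

### 1.1 Related work

Path-based interaction discovery was developed in [3], and the guarantees closest to ours are those of [1, 2]. From [2] we take the notion of a desirable feature and the root-split argument that rejects false interactions. Our treatment of the local filter follows [1]. In contrast to both papers, we allow the balance to vanish.

The preference of CART for extreme splits on noise goes back to Breiman et al. [4, Section 11.8]. Ishwaran [5] argued that such end cuts can help, because the larger child keeps most of the sample. Our modified paths use this idea.

Cattaneo, Klusowski and Tian [6] and Cattaneo, Klusowski and Yu [7] quantified end cuts in fixed dimension and derived lower bounds on uniform estimation error. They point out that CART violates the balance assumption of [2]. However, they do not determine whether interaction recovery fails. Xu, Cai and Tan [8] extended end-cut results to weak signals, and their uniform concentration bounds are close to those in our Appendix A. These results concern estimation error. Our lower bound instead requires the sizes of several successive constrained splits, on reused data and in growing dimension.

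To our knowledge, this is the first inconsistency result for LSSFind or LocalLSSFind that is caused by imbalance, and the first guarantee for either under vanishing balance.

### 1.2 Paper structure

Sections 2 and 3 describe the methods and assumptions. Section 4 gives the lower bound and its converse. Section 5 treats fixed dimension, and Section 6 discusses limitations. The supporting propositions are proved in the appendix.

## 2 Methodology

The data $\mathcal D$ consist of $n$ pairs $(\mathbf x_i,y_i)\in[0,1]^p\times[-1,1]$. The test point is $\mathbf x^*$. Throughout,
$$\lambda=\log(np),\qquad \rho_n=\lambda/n .$$

### 2.1 Review of RF

Consider a node $t$ with $N=N_t$ observations. The split $(k,j)$, with $1\le j<N$, sends the $j$ observations with smallest $k$th coordinate to the left. Its threshold is the midpoint of the corresponding gap. Its *gain* is
$$G=j(\bar y_{\rm left}-\bar y)^2+(N-j)(\bar y_{\rm right}-\bar y)^2\le N,$$
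and its impurity decrease is $\Delta=G/n$. It is *admissible* if $\min(j,N-j)\ge\alpha_nN$. Ordinary CART corresponds to $\alpha_n=0$.

At each node the features are put in an independent, uniformly random order, and the first $m=m_{\rm try}$ are the candidates. The admissible candidate split with the largest gain is chosen. Ties go to the earlier feature, and then to the smaller $j$. A node is a leaf when all its responses are equal.

### 2.2 LocalLSSFind

For a path $\mathcal P$, the set $\hat{\mathcal F}_\epsilon(\mathcal P)$ contains $(k,b)$ if the first split on feature $k$ along $\mathcal P$ has $\Delta\ge\epsilon$ and the path takes direction $b$ there. Left is $b=-1$.

The *random path* $\mathcal P$ tosses a fair coin at each node. The *test path* $\mathcal P^*$ follows $\mathbf x^*$. For a nonempty set $V$ of signed features, put
$$\sigma_\epsilon(V)=2^{|V|}\,\mathbb P\big(V\subseteq\hat{\mathcal F}_\epsilon(\mathcal P)\mid\mathcal D\big),\qquad \mathrm{PP}^*_\epsilon(V)=\mathbb P\big(V\subseteq\hat{\mathcal F}_\epsilon(\mathcal P^*)\mid\mathcal D\big).$$
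The *score* $\sigma_\epsilon$ is the rescaled depth-weighted prevalence of [2].

**Algorithm 1 (LocalLSSFind [1]).** Find the inclusion-minimal nonempty sets $V$ with $|V|\le s_{\max}$ and $\sigma_\epsilon(V)\ge1-\eta_{\rm DWP}$. Return those with $\mathrm{PP}^*_\epsilon(V)\ge1-\eta_{\rm PP}$.

**Algorithm 2 (modified paths).** Proceed as in Algorithm 1, with two changes to both paths. At a split with $\Delta<\epsilon$, move to the larger child. Stop after $D_n=\lceil\log_2(1/\rho_n)\rceil$ splits.

We record two facts. First, each step of the original random path halves the expected node size. Since $\Delta\le N/n$, Markov's inequality gives
$$\mathbb P(\mathcal P\text{ has a split with }\Delta\ge\epsilon\text{ at depth}\ge D\mid\mathcal D)\le2^{-D}/\epsilon.\tag{1}$$

Second, we may assign to each feature in advance the coin to be used at its first split. For either algorithm,
$$\sigma_\epsilon(V)=\mathbb P\big(V\subseteq\hat{\mathcal F}_\epsilon(\mathcal P)\mid\mathcal D,\ \text{these coins agree with }V\big),\tag{2}$$
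unless $V$ contains both signs of a feature, in which case its score is zero. The score of a singleton does not depend on its sign, and we write it as $\sigma_\epsilon(k)$. It is the probability that feature $k$ is recorded on the path.

## 3 LSS model and assumptions

### 3.1 LSS model and local signed interactions

The observations are i.i.d., with
$$f(X)=\mathbb E(Y\mid X)=\beta_0+\sum_{S\in\mathcal S}\beta_S\prod_{k\in S}\mathbf 1(X_k\le\gamma_k),$$
where $\beta_S\ne0$ and $\gamma_k\in(0,1)$. The $s$ features appearing here are *signal* features, and the others are *noise* features.

The basic signed interactions (BSIs) are the sets $S^-=\{(k,-1):k\in S\}$, together with $\{(k,+1)\}$ whenever $\{k\}\in\mathcal S$. The signal coordinates of $\mathbf x^*$ are fixed and satisfy $x_k^*\neq\gamma_k$. A BSI is *local* if $\mathbf x^*$ lies on the indicated side of each of its thresholds. An output is *correct* if it equals the set of local BSIs.

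### 3.2 Model assumptions

We keep the model assumptions of [1]. The vector $X$ is uniform on $[0,1]^p$, the response is bounded, and the sets in $\mathcal S$ are disjoint. The function $f$ is fixed, while $p$ may grow subject to $\rho_n\to0$.

### 3.3 Assumptions on the RF tree ensemble

As in [1], every tree uses the full sample. Our positive result also keeps their condition
$$C_mp+(1-C_m)s\le m\le(1-C_m)(p-s),\qquad C_m\in(0,1/2).\tag{3}$$

We replace their constant balance by a sequence $\alpha_n\in[0,1/3]$ with $\alpha_n\to0$. We measure balance by sample counts, as in [9], whereas [1] uses volumes. For ordinary CART this distinction disappears.

We do not impose the assumption of [1] that the minimum depth diverges. Omitting it is not what causes the failure. Splitting pure nodes further changes no prevalence, and with that convention the depth assumption holds whenever $\alpha_n=n^{-o(1)}$. Corollary 1(b) includes such sequences.

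## 4 Main theoretical results

**Theorem 1 (Inconsistency without sufficient balance).** *For any $\kappa,\delta\in(0,1)$ there are an LSS model with binary response and a test point with the following property. Suppose that $\alpha_n\le\rho_n^\kappa$ and*
$$\frac{\log p}{\log n}\to\infty,\qquad \alpha_n\,n(\log n)^2=o\big((\log p)^3\big).\tag{4}$$
*Then, with probability tending to one, Algorithm 1 is incorrect simultaneously for all $m\ge\delta p$, all $\epsilon>0$, all $\eta_{\rm DWP}\le1-\delta$, and all $\eta_{\rm PP}$ and $s_{\max}$.*

The simultaneous statement covers data-dependent tuning. The failure occurs in the global step, so it also applies to LSSFind. For ordinary CART, only the first condition in (4) is a restriction.

**Theorem 2 (Consistency under vanishing balance).** *Assume (3) and take $\epsilon=\sqrt{\rho_n}$. Fix $0<\eta_{\rm DWP}<C_m^s/2$, $0<\eta_{\rm PP}<1$ and $s_{\max}\ge\max_{S\in\mathcal S}|S|$. For every LSS model and test point, the output is correct with probability tending to one*

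*(a) for Algorithm 1, if $\alpha_n=\rho_n^{o(1)}$;*

*(b) for Algorithm 2, for every $\alpha_n\to0$, including $\alpha_n=0$.*

**Corollary 1 (Sharpness).** *Fix $\delta\in(0,1/4]$, and allow any tuning with $m\ge\delta p$ and $\eta_{\rm DWP}\le1-\delta$.*

*(a) If $\log p\ge n^{1/3}\log n$, then Algorithm 1 can be tuned to be consistent for every LSS model and test point if and only if $\alpha_n=\rho_n^{o(1)}$.*

*(b) For every sequence $\alpha_n\to0$, there are dimensions with $\log p=o(n)$, an LSS model and a test point for which no tuning is consistent.*

*Proof.* In (a), condition (4) holds automatically. If $\alpha_n\ne\rho_n^{o(1)}$, then $\alpha_n\le\rho_n^\kappa$ along a subsequence for some $\kappa>0$, and Theorem 1 applies there. Otherwise use Theorem 2 with $m=\lfloor p/2\rfloor$. For (b), apply Theorem 1 with $\kappa=1/2$ and $p=\lceil\exp(n\max(\alpha_n,n^{-1/2}))\rceil$. ∎

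The proofs rest on two propositions. The first describes splits on signal features.

A feature $k\in S\in\mathcal S$ is *desirable* at $t$ if the path to $t$ has not split on $k$ and has not gone right at the first split on any feature of $S$. Let $U(t)$ be the set of desirable features. For $k\in S\cap U(t)$, put
$$g_k(t)=\beta_S^2\,\gamma_k(1-\gamma_k)\prod_{l\in(S\cap U(t))\setminus\{k\}}\gamma_l^2 .$$

**Proposition 1.** *Let $K$ be either $[p]$ or the set of signal features. Let $D\ge1$, possibly depending on $n$, and put $\ell=D\log(n|K|)$. Consider all nodes $t$ obtained by at most $D$ splits, each the best admissible split along some feature in $K$. With probability tending to one, the following hold for all such $t$ and all $k\in K$.*

*(a) If $k\notin U(t)$, every split along $k$ has gain at most $C\ell$.*

*(b) If $k\in U(t)$ and $N_t\ge C\ell$, the best admissible split along $k$ has gain $N_t\big(g_k(t)+O(\sqrt{\ell/N_t})\big)$. It sends a fraction $\gamma_k+O(\sqrt{\ell/N_t})$ of the node left. Its threshold is $\gamma_k+O(\ell/N_t)$, and at most $C\ell$ observations of the node lie between the threshold and $\gamma_k$.*

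*The constants depend only on the model.*

The second proposition concerns our counterexample. For $M\ge3$, put $z=M+3$ and $\beta=1/(8(M+2))$. Let $Y\in\{0,1\}$ have regression function
$$f(x)=\frac18+\beta\Big[\mathbf 1(x_1\le\tfrac14)\mathbf 1(x_2\le\tfrac34)+\frac12\sum_{k=3}^{M+2}\mathbf 1(x_k\le\tfrac12)+2^{-M}\mathbf 1(x_z\le\tfrac12)\Big].\tag{5}$$
Then $1/8\le f\le1/4$. The *middle features* $3,\dots,M+2$ are weaker than feature 1 and stronger than feature 2. They give feature 1 many chances to be selected, although it is not an interaction by itself. The true singleton $z$ is the weakest feature and has no such protection.

Write $r=1-m/p$. Any $u$ given features all fail to be candidates with probability at most $r^u$.

**Proposition 2.** *There is an integer $H$, depending only on $\kappa$, with the following property. Fix any $M\ge3$ in (5), and assume $\alpha_n\le\rho_n^\kappa$ and (4). With probability tending to one, the following holds for every $m\ge\delta p$ and every node $t_0$ that is reached by splits on desirable features and has $U(t_0)=\{z\}$:*
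$$\mathbb P(\text{the random path from }t_0\text{ never splits on }z\mid\mathcal D)\ge\tfrac12(r/2)^H.$$

It is essential that $H$ does not depend on $M$. Both propositions are proved in the appendix.

*Proof of Theorem 1.* Let $c_\delta=\prod_{u\ge1}(1-(1-\delta)^u)>0$. Choose $M\ge\max(3,H)$ so that
$$(M+1)(1-\delta)^{M+1-H}\le c_\delta2^{-H-1}.\tag{6}$$
Use model (5), and let all coordinates of $\mathbf x^*$ equal $1/8$.

A correct output contains $\{(z,-1)\}$ and $\{(1,-1),(2,-1)\}$. The latter must be minimal, so correctness requires
$$\sigma_\epsilon(1)<1-\eta_{\rm DWP}\le\sigma_\epsilon(z).$$
It therefore suffices to show that either $\sigma_\epsilon(z)<\delta$ or $\sigma_\epsilon(z)\le\sigma_\epsilon(1)$.

In units of $\beta^2/256$, the values $g_k(t)$ of desirable features are as follows.

| Feature | $g_k(t)$ |
|---|---|
| 1 or 2, after the other has been split | $48$ |
| 1, while 2 is unsplit | $27$ |
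| a middle feature | $16$ |
| 2, while 1 is unsplit | $3$ |
| $z$ | $64\cdot4^{-M}\le1$ |

Put $\epsilon_0=2^{-M}\beta^2/16$, so that $g_z\le\epsilon_0/2$. Fix $D\ge M+2$ with $2^{-D}<\delta\epsilon_0$. We work on the events of Proposition 1, with $K=[p]$, and of Proposition 2. Neither event depends on the tuning parameters.

*Case $\epsilon>\epsilon_0$.* A first split on $z$ at depth below $D$ has $\Delta\le g_z+o(1)<\epsilon$. Hence (1) gives $\sigma_\epsilon(z)<\delta$.

*Case $\epsilon\le\epsilon_0$.* Suppose that the path has so far made $i\le M$ splits, all on distinct middle features. Its node then has $(2^{-i}+o(1))n$ observations. If feature 1 is a candidate, it is chosen and has $\Delta>\epsilon_0$. Otherwise an unused middle feature is chosen, provided that one is a candidate.

Thus feature 1 can go unrecorded only if, for some $i\le M$, it is not a candidate at the first $i+1$ nodes and none of the $M-i$ unused middle features is a candidate at the last of them. This gives
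$$1-\sigma_\epsilon(1)\le\sum_{i=0}^Mr^i\,r^{M-i+1}=(M+1)r^{M+1}.\tag{7}$$

Now consider a node reached by splits on desirable features, at which $u\ge1$ desirable features other than $z$ remain. With probability at least $1-r^u$, one of them is a candidate. In that case one of them is chosen, and $u$ strictly decreases. So, with probability at least $c_\delta$, the path reaches a node $t_0$ as in Proposition 2. Therefore
$$1-\sigma_\epsilon(z)\ge c_\delta2^{-H-1}r^H.\tag{8}$$
Since $r\le1-\delta$, (6)–(8) give $\sigma_\epsilon(z)\le\sigma_\epsilon(1)$. ∎

*Proof of Theorem 2.* Apply Proposition 1 with $K=[p]$ and depth $D_n$, so that $\ell/n=o(\epsilon)$. Up to this depth, only splits on desirable features can have $\Delta\ge\epsilon$. Deeper splits are ignored by Algorithm 2. For Algorithm 1, by (1), they contribute at most $2^{s_{\max}}\sqrt{\rho_n}$ to any score.

Fix $D$. Every visited node of depth at most $D$ satisfies $N_t/(n\epsilon)\to\infty$, uniformly. In (a), this follows from $N_t\ge\alpha_n^Dn$. In (b), it follows by induction: each step either keeps at least half of the node or uses a desirable feature, in which case Proposition 1(b) applies.

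At these nodes, a desirable feature is therefore chosen whenever one is a candidate. Its split has $\Delta\ge\epsilon$ and threshold $\gamma_k+o(1)$. Consequently, whatever directions are taken, desirable features remain at depth $D$ with probability at most
$$e_D=\mathbb P(\mathrm{Bin}(D,C_m)<s).$$
Choose $D$ with $e_D<\min(\eta_{\rm DWP},\eta_{\rm PP},1-\eta_{\rm PP})$.

*BSIs pass the global threshold.* Suppose that the coins agree with a BSI $V$ and that no desirable feature remains at depth $D$. Then all features of $V$ have been recorded. By (2), $\sigma_\epsilon(V)\ge1-e_D$.

*Sets containing no BSI fail it.* Let $V$ be such a set. If it contains a noise feature or both signs of a feature, its score is $o(1)$ uniformly. Otherwise it involves some $S\in\mathcal S$ with $|S|\ge2$. Choose $l\in S$ absent from $V$ if possible, and otherwise choose $l\in S$ with $(l,+1)\in V$. In both cases $V$ involves another feature $k\in S$.

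Under the conditioning in (2), the coin of $l$ points right with probability at least $1/2$. Independently, $l$ is the only signal candidate at the root with probability
$$\frac mp\prod_{i=0}^{s-2}\frac{p-m-i}{p-1-i}\ge C_m^s.$$
If both events occur, $k$ is never desirable after the root. Hence $\sigma_\epsilon(V)\le1-C_m^s/2+o(1)$. The minimal sets passing the threshold are thus exactly the BSIs.

*The local filter is correct.* Suppose that the test path exhausts the desirable features by depth $D$. Each split on a desirable feature places $\mathbf x^*$ on the same side as $\gamma_k$ does. Every local BSI is then recorded. For any other BSI, the first split on one of its features is taken in the opposite direction. So $\mathrm{PP}^*_\epsilon\ge1-e_D$ for local BSIs, and $\mathrm{PP}^*_\epsilon\le e_D$ for the others. ∎

## 5 An example in fixed dimension

For fixed $\epsilon$, as used in [1, 2], failure requires neither a growing dimension nor several interactions. Let
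$$Y=\beta_0+\beta\prod_{k=1}^L\mathbf 1(X_k\le\gamma_k)+\xi,\qquad L\ge2,\quad\beta\neq0,\tag{9}$$
where $\xi$ is bounded, centered and independent of $X$. Put $S=[L]$ and
$$r_u=\binom{p-u}{m}\Big/\binom pm,\qquad q_u=\frac{1-r_u}{1-r_u/2}.$$

**Theorem 3 (Limiting scores).** *In model (9), fix $p$, $m$ and $0<\epsilon<\min_{k\le L}g_k(\mathrm{root})$. For every $\alpha_n\to0$,*
$$\sigma_\epsilon(S^-)\xrightarrow{p}q_1q_2\cdots q_L .$$
*If $\gamma_1<\min(\gamma_2,\dots,\gamma_L)$, then also $\sigma_\epsilon(1)\xrightarrow{p}q_1$. If moreover $m\le p-2$, then with probability tending to one no choice of prevalence thresholds makes Algorithm 1 return $S^-$.*

For example, the simulations in [1] use $p=20$, $m=10$ and $\eta_{\rm DWP}=0.01$. With these values and $L=2$, the limiting score of the true interaction is $116/201\approx0.58$, against a cutoff of $0.99$. When $\gamma_1<\gamma_2$, feature 1 alone has limiting score $2/3$. This does not contradict those experiments, which report path prevalences and rankings rather than the thresholded output.

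Call a node *active* if $U(t)\ne\emptyset$ and its path went left at every split on a desirable feature and to the larger child at every other split.

**Proposition 3.** *In the setting of Theorem 3, fix $D$. Uniformly over active nodes of depth at most $D$, the best admissible split along any non-desirable feature has a child with $o_P(n)$ observations.*

*Proof of Theorem 3.* By (1), we may truncate at depth $D$ and let $D\to\infty$ after $n\to\infty$.

By Propositions 1 and 3, an active node splits on a desirable feature whenever one is a candidate. The limiting impurity decrease is then at least $g_k(\mathrm{root})>\epsilon$. If no desirable feature is a candidate, one child is active and the other has $o_P(n)$ observations. Nothing further is recorded in that small child, or after going right on a desirable feature.

Condition on the coins agreeing with $S^-$, and suppose that $u$ desirable features remain. The path records another one before leaving the active nodes with limiting probability
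$$\sum_{i\ge0}(r_u/2)^i(1-r_u)=q_u.$$
Multiplying over $u$ gives the first limit.

At a given node, $g_k(t)$ is proportional to $(1-\gamma_k)/\gamma_k$. If $\gamma_1$ is the unique smallest threshold, feature 1 therefore wins whenever it is a desirable candidate. Whenever it is desirable and not a candidate, exactly one child is active. The same series gives the limit $q_1$.

Finally, $m\le p-2$ implies $q_2<1$. Then $\sigma_\epsilon(1)>\sigma_\epsilon(S^-)$ with probability tending to one, so $S^-$ cannot be minimal. ∎

## 6 Discussion

Over the full range $\log p=o(n)$ allowed in [1], the constant balance cannot be replaced by any sequence tending to zero. For a given dimension satisfying (4), the boundary is $\alpha_n=\rho_n^{o(1)}$. Theorem 2(b) locates the obstruction in the rule for following paths, since the same forests suffice once weak splits are followed into the larger child.

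Our lower bound leaves some cases open. It does not cover $m=o(p)$ or $\eta_{\rm DWP}\to1$. When (4) fails, in particular for polynomial $p$, we do not know whether a sufficiently small $\epsilon_n$ can make Algorithm 1 consistent beyond Theorem 2(a). All results are asymptotic and concern trees grown without resampling.

## A Preliminaries

### Proof of Proposition 1

*Uniform bounds.* Take a grid of mesh $(n|K|)^{-3}$. With probability tending to one, a grid point separates any two observations in each coordinate of $K$. Each node then has the same observations as a box with thresholds on the grid.

Let $\mathcal R$ be the family of boxes defined by at most $D+2$ one-sided constraints on features in $K$, with thresholds on the grid or at the $\gamma_k$. Then $\log|\mathcal R|=O(\ell)$. Write $\mu$ for volume. By Bernstein's inequality, with probability tending to one,
$$|N(R)-n\mu(R)|\le C\big(\sqrt{n\mu(R)\ell}+\ell\big)\quad\text{for all }R\in\mathcal R.\tag{10}$$

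Fix $R\in\mathcal R$ and $k\in K$. Condition on which observations lie in $R$ and on their $k$th coordinates, and order these $N$ observations by that coordinate. Their responses are independent. Their means equal a constant plus $\tau\mathbf 1(x_k\le\gamma_k)$, where
$$\tau=\beta_S\prod_{l\in S\setminus\{k\}}\mathbb P(X_l\le\gamma_l\mid X\in R)$$
if $k\in S$. For a noise feature the means are constant.

Let $v_j$ be the unit vector orthogonal to $\mathbf 1$ that is constant and positive on the first $j$ entries and constant on the rest. The split $(k,j)$ has gain $\langle y,v_j\rangle^2$. If $j_*$ observations have $x_k\le\gamma_k$, then
$$y=c\mathbf 1+av_{j_*}+\zeta,\qquad a=\tau\sqrt{j_*(N-j_*)/N},$$
where $\zeta$ has independent, centered, bounded entries. For a noise feature, or if $j_*\in\{0,N\}$, set $a=0$ and omit the middle term.

By Hoeffding's inequality and a union bound, with probability tending to one,
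$$|\langle\zeta,v\rangle|\le C\sqrt\ell\,\|v\|\quad\text{for }v\in\{\mathbf 1,\ v_j,\ v_j-v_{j'}\},\tag{11}$$
for all $R,k,j,j'$. Thus every gain is at most $(|a|+C\sqrt\ell)^2$. For $j\le j'$, direct calculation also gives
$$\langle v_j,v_{j'}\rangle=\sqrt{\frac{j(N-j')}{j'(N-j)}}\ge0,\qquad \|v_j-v_{j'}\|^2\ge1-\langle v_j,v_{j'}\rangle^2\ge\frac{j'-j}N.\tag{12}$$

*Induction on depth.* Part (a) is immediate when $N=O(\ell)$, because $G\le N$. So let $N$ exceed a large multiple of $\ell$, and assume (b) at all ancestors.

Suppose that an ancestor split on a desirable feature $l$. Only $O(\ell)$ observations of the current node lie on the side of $\gamma_l$ opposite to the direction taken. By (10), that side occupies a fraction $O(\ell/N)$ of the node's grid box.

For (a), noise features have $a=0$. For a non-desirable $k\in S$, there are two possibilities.

- Feature $k$ was split while desirable. Then $\min(j_*,N-j_*)=O(\ell)$.
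- The path went right on another feature of $S$ while that feature was desirable. Then $\tau=O(\ell/N)$.

In both cases $a^2=O(\ell)$, which proves (a).

For (b), the $k$th side of the box is $[0,1]$. Hence
$$j_*/N=\gamma_k+O(\sqrt{\ell/N}),\qquad a^2/N=g_k(t)+O(\sqrt{\ell/N}).$$
In particular, $j_*$ is admissible for large $n$, and (11) gives the asserted gain.

Let $\hat\jmath$ be the best admissible index. Changing the sign of $y$ if necessary, assume $a>0$. By (11) and (12), $\langle y,v_j\rangle\ge-C\sqrt\ell$ for all $j$, whereas $\langle y,v_{j_*}\rangle>C\sqrt\ell$. Optimality therefore gives $\langle y,v_{\hat\jmath}\rangle\ge\langle y,v_{j_*}\rangle$, and so
$$\frac a2\|v_{\hat\jmath}-v_{j_*}\|^2\le\langle\zeta,v_{\hat\jmath}-v_{j_*}\rangle\le C\sqrt\ell\,\|v_{\hat\jmath}-v_{j_*}\|.$$
Since $a^2\ge Ng_k(t)/2$, (12) yields $|\hat\jmath-j_*|=O(\ell)$, with a constant that does not grow with depth. Applying (10) to the slab between the threshold and $\gamma_k$, rounded inward to the grid, bounds its width by $O(\ell/N)$. ∎

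## B The High-Dimensional Case

Throughout this section we assume (4) and (5), so $\log n=o(\lambda)$. Put $p'=p-s$.

Consider an index set $I$ with $N$ observations and mean response $\theta$. A split has *type* $(j,h)$ if its left child has $j$ observations, of which $h$ have response one. The type determines both gain and admissibility. Under a uniformly random ordering of $I$, its probability is
$$\pi_I(j,h)=\binom jh\binom{N-j}{N\theta-h}\Big/\binom N{N\theta}.$$

Let $\Omega$ be the following event: for every $I\subseteq[n]$, each type with $p'\pi_I\ge n^2$ is realized by at least $p'\pi_I/2$ noise features. Given the responses, these counts are binomial. Chernoff's bound gives
$$\mathbb P(\Omega^c)\le2^n(n+1)^2e^{-n^2/8}\to0.$$

The first lemma shows that skewed responses push the best noise split toward the edge.

**Lemma 1.** *There are absolute constants $A\ge2^{14}$ and $c_0>0$ such that, for each fixed $B$ and all large $n$, the following holds whenever $N\ge A\lambda$ and $\theta\in[1/16,5/16]$.*

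*There is an admissible type with $\pi_I\ge n^3/p$ and gain $G_0\ge c_0\lambda$. Every type with $\pi_I\ge n^{-B}/p$ and gain $G\ge G_0$ has $G\le\lambda$, and its smaller child has size at most $A\max(\alpha_nN,\lambda)$.*

*Proof.* Let the smaller child have size $j=\nu N$ and mean $\theta+x$. The other child has mean $\theta-x'$, where $x'=x\nu/(1-\nu)$, and $G=jx^2/(1-\nu)$. With $\mathrm{kl}$ denoting the Bernoulli relative entropy, put
$$E=j\,\mathrm{kl}(\theta+x\,\|\,\theta)+(N-j)\,\mathrm{kl}(\theta-x'\,\|\,\theta).$$
For the binary entropy $\mathsf h$, we have $e^{j\mathsf h(h/j)}/(j+1)\le\binom jh\le e^{j\mathsf h(h/j)}$. Hence
$$|\log\pi_I+E|\le2\log(n+1).\tag{13}$$

Define
$$\psi(x)=\frac{\mathrm{kl}(\theta+x\,\|\,\theta)}{x^2}=\int_0^1\frac{(1-u)\,du}{(\theta+ux)(1-\theta-ux)}.$$
This function is convex and at least $2$. The numbers
$$\psi_0=\psi(0)=\frac1{2\theta(1-\theta)},\qquad\psi_1=-\psi'(0)=\frac{1-2\theta}{6\theta^2(1-\theta)^2}$$
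lie between positive absolute constants. For $x\ne0$,
$$E/G=(1-\nu)\psi(x)+\nu\psi(-x').$$
Convexity and $|x'|\le|x|$ give
$$E/G\ge\max(2,\ \psi_0-\psi_1|x|).\tag{14}$$
Taylor expansion gives $E/G=\psi_0-\psi_1x(1-2\nu)/(1-\nu)+O(x^2)$. So there is an absolute $x_0\in(0,1/32]$ such that
$$E/G\le\psi_0-\psi_1x/2\qquad\text{for }\nu\le1/4,\ 0<x\le x_0.\tag{15}$$

Take $j_0=\lceil\max(\alpha_nN,\lambda/x_0^2)\rceil$. For large $A$ and $n$, this size is admissible and at most $N/4$. As $x$ increases from $0$ to $x_0$, the quantity $E$ increases from $0$ to at least $2j_0x_0^2\ge2\lambda$. Its derivative in $h$ is the difference of the children's log-odds, which is bounded.

We can therefore choose an integer $h$ for which $E$ takes a value $E_0$ with
$$\lambda-8\log n-O(1)\le E_0\le\lambda-8\log n .$$
By (13), this type has $\pi_I\ge n^3/p$. By (15), its gain satisfies $G_0\ge E_0/\psi_0\ge c_0\lambda$. Its shift $x$ is thus at least an absolute multiple of $\sqrt{\lambda/j_0}$. Using (15) again,
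$$E_0/G_0\le\psi_0-c\sqrt{\lambda/j_0}$$
for an absolute $c>0$.

Now take any type with $\pi_I\ge n^{-B}/p$ and $G\ge G_0$. By (13), $E\le\lambda+O(\log n)$. So $G\le E/2\le\lambda$ and $|x|\le\sqrt{\lambda/j}$. By (14),
$$\psi_0-\psi_1\sqrt{\lambda/j}\le E/G\le E/G_0\le\psi_0-c\sqrt{\lambda/j_0}+O(\log n/\lambda).$$
Condition (4) makes the last term $o(\sqrt{\lambda/j_0})$. Hence $j\le(2\psi_1/c)^2j_0$ for large $n$. Enlarging $A$ completes the proof. ∎

To apply Lemma 1 repeatedly, we need control of nodes selected from the data. A plain union bound would lose a factor $p$ at each step. The next lemma loses only a power of $n$, because a noise feature must win the tie against all other noise features that realize its split type.

**Lemma 2.** *Fix $M$ and $H$. There are constants $B,B'$ for which the following holds. Call a node typical if*

*(i) every split along a noise feature has $\pi_I\ge n^{-B}/p$, and*

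*(ii) every split along a signal feature other than $z$ has gain at most $B'\log n$.*

*With probability tending to one, for every $m$ and every $t_0$ as in Proposition 2, the random path from $t_0$ reaches an atypical node through at most $H$ splits, all on noise features, with probability at most $1/n$. This bound remains valid conditionally on the path's coins and on the positions of the signal features in its orderings.*

*Proof.* Apply Proposition 1 to the signal features with $D=M+2$, so that $\ell=O(\log n)$. The observations of $t_0$ are those of a grid box $R$ in the signal coordinates.

Let $Q$ be the box obtained by replacing the thresholds on the path to $t_0$ by the true ones. On $Q$, the function $f$ depends only on $x_z$. All but $C\log n$ observations of $t_0$ lie in $Q$. The possible pairs $(R,Q)$ belong to a deterministic family of size at most $n^C$. Fix one pair, and let $I_0$ index the observations in $R$.

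*Weights.* A *word* $w=((k_i,j_i,b_i))_{i\le d}$ lists noise features, split sizes and directions. Performing these splits, whether optimal or not, defines sets $I_0\supset\dots\supset I_d$. Let $\pi_i$ be the probability of the type realized at step $i$, and put
$$\omega(w)=\prod_{i=1}^d\frac{n^2}{p'\pi_i}.$$
The empty word has weight one, and infeasible words have weight zero.

On $\Omega$, the probability that the path begins with $w$ is at most $\omega(w)$. Indeed, a factor with $p'\pi_i<n^2$ exceeds one. Otherwise at least $p'\pi_i/2$ noise features realize the same type, and $k_i$ must come first among them in the ordering. This has probability at most $2/(p'\pi_i)$. The argument uses only the relative order of the noise features. It therefore holds for every $m$ and under the stated conditioning.

*Total weight.* For fixed $w$, condition on the responses and on $I_0,\dots,I_d$. Permuting the entries of one noise column within $I_d$ changes none of these sets. So the ordering of $I_d$ along each noise feature is conditionally uniform, even for a feature that occurs in $w$.

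For a given next letter, the new factor in the weight consequently has conditional expectation
$$\sum_{h:\ \pi_{I_d}(j,h)>0}\pi_{I_d}(j,h)\,\frac{n^2}{p'\pi_{I_d}(j,h)}\le\frac{n^2(n+1)}{p'}.$$
There are at most $2p'n$ letters. For large $n$, induction gives
$$\mathbb E\sum_{|w|=d}\omega(w)\le n^{5d}.\tag{16}$$

*Property (i).* Under the same conditioning, a union bound over noise features and types shows that (i) fails at $I_d$ with probability at most $2n^{2-B}$.

*Property (ii).* Condition instead on the responses, all noise columns, and the membership of each observation in $R$ and $Q$. This determines $\omega(w)$ and the set $I'$ of observations of $I_d$ that lie in $Q$. Let $\theta'$ be their mean response, with $\theta'=0$ if $I'$ is empty.

For a signal feature $k\ne z$, the conditional law of $Y$ on $R\cap Q$ does not depend on $x_k$. The ordering of $I'$ along $k$ is therefore uniform. By Hoeffding's inequality for sampling without replacement [10], except with probability $4sn^{1-2B}$,
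$$\Big|\sum(y_i-\theta')\Big|\le\sqrt{Bj\log n}\tag{17}$$
for every such $k$ and every initial or final segment of $I'$, where $j$ is the segment's length.

If $|I_d\setminus I'|\le C\log n$, the omitted observations change a segment sum by at most $\min(j,C\log n)\le\sqrt{Cj\log n}$. So (17) extends to segments of $I_d$ with a larger constant. Since
$$G\le j(\bar y_{\rm left}-\theta')^2+(N-j)(\bar y_{\rm right}-\theta')^2,$$
this implies (ii).

*Conclusion.* Sum over all pairs $(R,Q)$ and all words of length at most $H$. By (16), the expected weight of the words violating (i) or (17) is at most
$$n^C(H+1)n^{5H}\big(2n^{2-B}+4sn^{1-2B}\big).$$
For large $B$ this is at most $n^{-2}$. By Markov's inequality, their total weight is at most $1/n$ with probability tending to one. ∎

### Proof of Proposition 2

Put
$$H_1=\lfloor1/\kappa\rfloor+1,\qquad H=H_1+\lceil\log_2A\rceil.$$
Since $A$ is absolute, $H$ depends only on $\kappa$. Work on $\Omega$ and on the events of Proposition 1 and Lemma 2. The claim is trivial for $r=0$, so assume $r>0$.

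Generate the path from an infinite sequence of independent orderings and coins, where each coin chooses between the smaller and the larger child. If the sizes are equal, call the left child smaller. Condition on the event that, in each of the first $H$ steps, $z$ is not a candidate and the coin chooses the smaller child. This event has probability $(r/2)^H$.

It suffices to show that $z$ is then never split with probability $1-o(1)$, uniformly in $m$ and $t_0$. If the path ends within these $H$ steps, there is nothing to prove.

*One step.* Suppose that the current node is typical, with $N\ge A\lambda$ and $\theta\in[1/16,5/16]$. On $\Omega$, at least $n^2/2$ noise features realize the type with gain $G_0$ from Lemma 1. Since $m\ge\delta p$, one of them is a candidate except with probability $(1-\delta/2)^{n^2/2}$.

As $G_0\ge c_0\lambda>B'\log n$, the winner is then a noise feature. By Lemma 1, the next node has size
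$$j\le A\max(\alpha_nN,\lambda),\tag{18}$$
and its mean differs from $\theta$ by at most $\sqrt{\lambda/j}$.

*Iteration.* By (11), the mean at $t_0$ lies within $o(1)$ of $[1/8,1/4]$. Sizes at least halve at every step. On arrival at a node with $N\ge A\lambda$, the accumulated change in the mean is therefore at most
$$\frac{A^{-1/2}}{1-2^{-1/2}}\le\frac1{32}.$$
So the condition on $\theta$ persists. By Lemma 2, outside an event of probability $o(1)$, (18) holds at each of the first $H$ steps for as long as $N\ge A\lambda$.

If the size still exceeded $A\lambda$ after $H_1$ steps, (18) would bound it by
$$(A\alpha_n)^{H_1}n\le A^{H_1}\rho_n^{\kappa H_1}n=o(\lambda),$$
a contradiction. Each remaining step at least halves the size, whichever feature is split. After $H$ steps, at most $\lambda$ observations remain, and $z$ has not been split.

*Small nodes.* At a node with $N\le\lambda$, every possible type has $\pi_I\ge2^{-\lambda}$. For large $n$,
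$$p'2^{-\lambda}=p^{1-\log2-o(1)}\ge2p^{1/4}\ge n^2.$$
On $\Omega$, the type of the best split along $z$ is thus also realized by at least $p^{1/4}$ noise features. Feature $z$ is chosen only if it precedes all of them in the ordering, which has probability at most $p^{-1/4}$.

At most $\lambda$ further splits occur. The probability that any of them uses $z$ is at most $\lambda p^{-1/4}\to0$. ∎

## C The Fixed-Dimensional Case

### Proof of Proposition 3

An active node is determined by its sequence of split features. There are finitely many sequences of length at most $D$, so we may fix one. Let $Q$ be the deterministic box that imposes $x_l\le\gamma_l$ for the signal features in this sequence.

We prove by induction on the length both the proposition and that the node's box converges to $Q$ in probability. Convergence passes to the next node by Proposition 1 after a split on a desirable feature. After any other split it follows from the proposition at the parent and (10). It remains to prove the proposition at a node whose box converges to $Q$.

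Fix a non-desirable feature $k$. Let $R_n$ be the intersection of the node's box with $Q$. By Proposition 1, this intersection omits only $O_P(\log n)$ observations of the node. Let $Q(u)$ be the part of $Q$ lying in the lower fraction $u$ of its $k$th side. With $c_n=\mathbb E(Y\mid X\in R_n)$, define
$$Z_n(u)=n^{-1/2}\sum_i(y_i-c_n)\mathbf 1\big(\mathbf x_i\in R_n\cap Q(u)\big).$$

On $Q$, the law of $Y$ given $X$ does not depend on $x_k$. The function being summed therefore has population mean zero for every $u$. It belongs to the class
$$\{(y-c)\mathbf 1(x\in R):|c|\le1,\ R\text{ a box}\},$$
which is Donsker for fixed $p$ [11].

By asymptotic equicontinuity, replacing $R_n$ by $Q$ and $c_n$ by $\mathbb E(Y\mid X\in Q)$ changes $Z_n$ by $o_P(1)$ uniformly. So $Z_n$ converges weakly to a Brownian motion with variance $\mu(Q)v$ per unit time, where $v=\mathrm{Var}(Y\mid X\in Q)$. Here $v>0$, because a desirable feature remains.

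On every compact subinterval of $(0,1)$, the gain at relative position $u$ consequently converges weakly, in the uniform norm, to
$$\Gamma(u)=\frac{v\,\mathbb B(u)^2}{u(1-u)},$$
where $\mathbb B$ is a Brownian bridge.

Fix $0<u_1<u_0<1/2$. Since $\alpha_n\to0$, all positions in $[u_1,1-u_1]$ are admissible with probability tending to one. The best admissible position $\hat u$ therefore satisfies
$$\limsup_n\mathbb P\big(\hat u\in[u_0,1-u_0]\big)\le\mathbb P\Big(\sup_{[u_0,1-u_0]}\Gamma\ge\sup_{[u_1,1-u_1]}\Gamma\Big).$$
The first supremum is finite. By the law of the iterated logarithm, the second tends to infinity almost surely as $u_1\downarrow0$. Hence $\min(\hat u,1-\hat u)\to0$ in probability, and by (10) one child has $o_P(n)$ observations. ∎
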